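# How Large a Subsample Is Needed to Find and Count Minority Communities?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph subsampling is used to estimate the number of communities of a large network, but common samplers miss small communities. We determine how many nodes any sampler must visit, where a visit reveals one neighbor list. Consider a block model with $n$ nodes, boundedly many communities of size at least $k$, within-community probabilities at least $p$, and a between-community probability at most $q\le(1-c_0)p$. When $kp\ge\log^2 n$, reaching every community takes $\Theta(p^{-1}\log(1+np/k))$ visits. Counting the communities takes
$$\min\Big\{\frac1p,\ \frac nk+\Big(1+\frac{nq}{kp}\Big)\frac1{p\sqrt k}\Big\}$$
visits up to a factor $n^{o(1)}$, which is polylogarithmic when $kp$ is a power of $n$. In dense graphs, $O(\log n)$ visits therefore find and count communities that a random walk needs order $n/k$ steps to enter. We also determine, up to a factor $n^{o(1)}$, the cost of reaching every community for every fixed positive block matrix. The formula shows that degree correction can destroy the gain.

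## 1 INTRODUCTION

Many networks are too large to read in full, so their features are estimated from a small set of nodes. The number of communities $M$ is a difficult feature of this kind, because a community of negligible size contributes as much to $M$ as the largest one.

**Graph subsampling.** Wu et al. (2023) pointed out that standard samplers underestimate $M$ by skipping minority communities. They proposed ORG-sub, a walk guided by differences of Ollivier Ricci curvature. Their coverage guarantee assumes that every community has linear size and that the sampled fraction tends to one, and their comparison with the random walk gives no rate. This leaves open how small the subsample can be, and when any form of guidance helps.

**Estimating the number of communities.** Likelihood and cross-validation methods use the whole graph (Wang & Bickel, 2017; Li et al., 2020), as do analyses of the detectability of small communities (Jin et al., 2023; Li & Peel, 2026). Deng et al. (2023) apply an information criterion to a random node subsample, which needs order $n/k$ nodes to meet a community of size $k$. Yun & Proutière (2014) and Basu et al. (2026) study adaptive sampling for recovering labels. Sublinear clusterability testers (Czumaj et al., 2015; Chiplunkar et al., 2018) detect clusters of small outer conductance, whereas a minority community can send almost all of its edges outside.

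**Optimal subsample sizes.** We answer both questions in the block model of Wu et al., allowing polynomial imbalance and sparsity. For $q\asymp p$, the optimal numbers of visits are as follows, up to factors $n^{o(1)}$.

| Smallest community | Reach every community | Count the communities |
|---|---|---|
| $k\le np$ | $1/p$ | $1/p$ |
| $np\le k\le n^{2/3}$ | $n/k$ | $1/p$ |
| $n^{2/3}\le k\le p^{-2}$ | $n/k$ | $n/(pk^{3/2})$ |
| $k\ge\max\{np,p^{-2}\}$ | $n/k$ | $n/k$ |

Guidance helps to reach a community precisely when it is smaller than the degree $np$. Counting can be polynomially harder than reaching, and has a further transition at $k=n^{2/3}$. The samplers attaining these rates run in polynomial time and need no curvature computation.

Several ingredients have earlier sources. Algorithm 1 is a multiplicative weights rule (Littlestone & Warmuth, 1994), with an aim similar to expansion sampling (Maiya & Berger-Wolf, 2010). Ailon et al. (2013) remove large communities to expose small ones. Our local simulation of degree peeling adapts ideas of Parnas & Ron (2007) and Kapralov et al. (2020). Walk collisions and birthday lower bounds go back to Goldreich & Ron (2000; 2002), and Cohen-Steiner et al. (2018) estimate spectra from walk moments.

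## 2 PRELIMINARIES

### 2.1 NOTATIONS AND DEFINITIONS

Let $G$ be an undirected graph on a known node set $V$ of size $n$, with adjacency matrix $A$. Write $\delta(v)$ for the neighborhood of $v$, put $d_W(v)=|\delta(v)\cap W|$, and let $A_W$ be the principal submatrix on $W$.

**Definition 2.1** (Sampler). A *visit* to $v$ reveals $\delta(v)$. A *sampler* visits nodes one at a time, choosing each arbitrarily from its earlier observations and its own randomness. Its *budget* is its maximum number of visits. Community labels are never revealed.

Estimates may use all revealed lists. A curvature-guided sampler fits this definition when the lists read to evaluate curvature are counted. Our lower bounds do not concern quantities precomputed from the entire graph.

### 2.2 BLOCK MODELS WITH MINORITY COMMUNITIES

The nodes are partitioned into communities $B_1,\dots,B_M$ of sizes $n_i$. Edges are independent, with probability $p_i$ inside $B_i$ and $p_{out}$ between communities. Let $P$ be the $n\times n$ matrix of these probabilities, with $P_{uu}=p_i$ for $u\in B_i$.

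Fix $M_0\ge3$ and $c_0\in(0,1)$. The class $\mathcal B(n,k,p,q)$ contains all such models with $M\le M_0$, $n_i\ge k$, $p_i\ge p$ and $p_{out}\le q$. We assume that $n$ is large and
$$k\le n/10,\qquad p\le1/4,\qquad 0<q\le(1-c_0)p,\qquad kp\ge\log^2n. \tag{1}$$
Except in Theorem 3.2, constants $c,C>0$ depend only on $M_0,c_0$. They may change from line to line. Put
$$\eta=\frac{c_0}{4M_0},\qquad h=\Big\lceil\frac{6\log n}{\log(kp)}\Big\rceil .$$

**Definition 2.2** (Optimal subsample sizes). Let $\tilde n_{\rm cov}$ be the least budget of a sampler that visits every community with probability at least $0.9$ under every model in the class. Let $\tilde n_{\rm cnt}$ be the least budget of a sampler that outputs $M$ with the same guarantee.

## 3 SUBSAMPLE SIZE AND COMMUNITY STRUCTURE

### 3.1 REACHING EVERY COMMUNITY

Visits to a large community mark its members more often than they mark other nodes. Avoiding marked nodes therefore steers a sampler toward communities it has not entered.

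---
**Algorithm 1** (Repelling sampler)

**Initialization:** $S=\emptyset$.

**While** $|S|<\tilde n$: choose $v\notin S$ with probability proportional to $(1-\eta)^{d_S(v)}$, visit it, and add it to $S$.

**Output:** $S$.

---

**Theorem 3.1.** *Under (1),*
$$\frac cp\log\Big(1+\frac{np}k\Big)\le\tilde n_{\rm cov}\le\frac Cp\log\Big(1+\frac{np}k\Big).$$
*Algorithm 1 attains the upper bound.*

For comparison, when all degrees have the same order, a community of size $k$ has stationary mass $O(k/n)$. A stationary random walk thus needs $\Omega(n/k)$ steps to enter it. For constant $p$ and $k=n^\beta$ with $0<\beta<1$, the improvement is exponential. For $k\ge np$, no sampler improves on uniform sampling by more than a constant factor over the class.

### 3.2 ARBITRARY BLOCK MATRICES

Now fix any symmetric $Q\in(0,1]^{M\times M}$. Give the nodes independent labels with probabilities $\pi_i$, and join nodes with labels $i,j$ with probability $\rho Q_{ij}$. The $\pi_i$ and $\rho\le1/2$ may depend on $n$.

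For $R\subseteq[M]$, define the *dilution* of community $j$ by
$$r_R(j)=\frac1{\pi_j}\sum_{j':\ Q_{ij'}=Q_{ij}\ \forall i\in R}\pi_{j'}.$$
This is the inverse share of $j$ among the communities that look identical to it from $R$. For a sequence $i_1,\dots,i_m$ of distinct labels, possibly empty, put $R_\ell=\{i_1,\dots,i_\ell\}$. Define
$$T_Q=\min_{m\ge0,\ i_1,\dots,i_m}\ \max\Big\{\max_{\ell\le m}\frac{r_{R_{\ell-1}}(i_\ell)}{\rho},\ \max_j r_{R_m}(j)\Big\}. \tag{2}$$

**Theorem 3.2.** *Suppose $\rho n\min_i\pi_i\ge\log^2n$. Some sampler with budget $O_Q(T_Q\log n)$ visits every community with probability tending to one. For every fixed $\gamma>0$, every sampler with budget $n^{-\gamma}T_Q$ does so with probability tending to zero, even if it knows the parameters.*

The sampler in this theorem uses exhaustive search between visits. Three cases illustrate (2).

- **Assortative models.** Suppose $Q_{ii}>Q_{ij}$ for all $j\ne i$. Ordering the communities by decreasing size gives $T_Q\asymp\min\{1/\rho,1/\min_i\pi_i\}$.
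- **One minority can lead to another.** Take constant $\rho$ and sizes of order $n,n^{0.8},n^{0.1}$. Let the first row of $Q$ be constant and the second have distinct entries. Then $T_Q\asymp n^{0.2}$, while a random walk needs order $n^{0.9}$ steps.
- **Degree correction can remove the gain.** Take two communities with $p_{out}/p_{in}=1/2$. Give half of the majority degree parameter $1/2$, and all other nodes parameter $1$. The three node types have rows $(1,\frac12,\frac12)$, $(\frac12,\frac14,\frac14)$ and $(\frac12,\frac14,1)$. The first two rows do not separate the last two columns. Hence $T_Q\asymp n/k$ for a minority of size $k$, even in dense graphs.

## 4 OPTIMAL SUBSAMPLING FOR ESTIMATING $M$

Define
$$\Psi=\min\Big\{\frac1p,\ \frac nk+\Big(1+\frac{nq}{kp}\Big)\frac1{p\sqrt k}\Big\}.$$

**Theorem 4.1** (Main theorem). *Under (1),*
$$c\max\Big\{\Psi,\ \frac1p\log\Big(1+\frac{np}k\Big)\Big\}\ \le\ \tilde n_{\rm cnt}\ \le\ \min\Big\{(\log n)^CC^h\,\Psi,\ \frac{C\log n+C^h}p\Big\}.$$
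*In particular, $\tilde n_{\rm cnt}=\Psi\,n^{o(1)}$. If $kp$ and $np/k$ are both at least a fixed positive power of $n$, then $\tilde n_{\rm cnt}=\Theta(p^{-1}\log n)$.*

Each term has an interpretation. About $1/p$ visits filter out a large community everywhere in the graph. With fewer, finding a minority node costs $n/k$ visits, and each further one costs $1+nq/(kp)$. About $1/(p\sqrt k)$ minority nodes are needed before their lists close a cycle inside the minority. Until then, one community cannot be distinguished from two.

### 4.1 SUBSAMPLING ALGORITHM

The algorithm peels the graph into layers, in each of which every community produces a large eigenvalue. It counts those eigenvalues from traces of matrix powers.

Choose sufficiently large integer constants $C_1$ and then $C_2$. Set $J=C_1h$ and $L=C_2^h$, and write
$$f(y)=\Pr\big(\mathrm{Bin}(J,y)>2h\big)=\sum_{j=2h+1}^Ja_jy^j .$$

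---
**Algorithm 2** (Layered trace estimator)

**Input:** $n,k,p,q$.

**Step 1 (peeling).** Draw $\omega$ uniformly from $[0,1]$ and put $\tau_j=2n(1-\eta)^{j+\omega}$. Start with the pool $V$. At stage $j=1,2,\dots$, simultaneously remove all pool nodes with at least $\tau_j$ neighbors in the pool. Continue until the pool is empty. At the $\ell$-th stage that removes something, call the current pool $V_\ell$ and the removed *layer* $U_\ell$, and set $D_\ell=\tau_{j-1}$.

**Step 2 (traces).** For each layer $U$ with its value $D$, put $s=\max\{k,\eta D\}$ and $t=\lceil\sqrt{s\log n}/D\rceil$. For each $j=2h+1,\dots,J$:

- Place $\mathrm{Poi}(L/s)$ seeds at every node and discard those outside $U$.
- From each seed run $2t$ independent branching walks for $j-1$ generations. A particle places $\mathrm{Poi}(1/D)$ children at each neighbor, and children outside $U$ are discarded. Visit the positions of all retained particles.
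- For each seed, let $X,X'\in\mathbb R^V$ be the average last-generation counts of its first and last $t$ walks. Set
$$Y(w)=\frac{s}{LD^2}\sum_{\rm seeds}(AX)(w)\,(AX')(w).$$
- Place $\mathrm{Poi}(LY(w))$ tokens at each $w\in V$. Let $\widehat T_j$ be the number of tokens in $U$, divided by $L$.

**Output:** the sum, over layers, of the integer nearest to $\sum_ja_j\widehat T_j$.

---

Step 1 is simulated in one of two ways. Both give Step 2 a membership test for each layer.

**Column mode.** For each new pool, visit $C\log n/p$ uniform pool nodes, drawn with replacement. Estimate every node's degree into the pool from its number of neighbors among them. The layers are then known explicitly.

**Row mode.** To compare $d_{V_\ell}(u)$ with a threshold $\tau$, visit $u$ and place $\mathrm{Poi}(\lambda/\tau)$ tokens on each neighbor, where $\lambda=C\log n$. For each token, run the tests of layers $1,\dots,\ell-1$ in order, stopping if its node is removed. Compare the number of surviving tokens with $\lambda$. To learn which stages remove something, follow $\lceil(n/k)\log n\rceil$ uniform *probe* nodes through all stages.

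### 4.2 ESTIMATING $M$

Put $N_\ell=|V_\ell|$ and $K_\ell=A_{U_\ell}/D_\ell$.

**Lemma 4.2.** *There is an event $\mathcal E$ of probability at least $0.99-o(1)$, determined by $G$ and $\omega$, on which the following hold.*

1. *Every layer is a union of communities, $D_1>D_2>\dots\ge kp$, and $pN_\ell\le M_0D_\ell$.*
2. *If $U_\ell$ contains $m_\ell$ communities, then $K_\ell$ has $m_\ell$ eigenvalues in $[\eta/2,1]$. All others have absolute value at most $\xi=(kp)^{-1/6}$.*

**Lemma 4.3.** *On $\mathcal E$, with correct layers and membership tests, Algorithm 2 outputs $M$ with probability at least $0.99$.*

### 4.3 COMPUTATIONAL ANALYSIS

**Lemma 4.4.** *On $\mathcal E$, with correct layers and membership tests, the expected number of visits is at most $(C\log n+C^h)/p$ in column mode. In row mode it is at most*
$$(\log n)^CC^h\Big[\frac nk+\Big(1+\frac{nq}{kp}\Big)\frac1{p\sqrt k}\Big].$$

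The tests in row mode are nested, and each can be polynomially expensive. These polynomial costs do not multiply, because a test is expensive only when correspondingly few nodes survive to take it.

## 5 CONCLUSION

We have determined the optimal subsample size for reaching all communities up to constants, and for counting them up to a subpolynomial factor, in the model that motivated ORG-sub. Formula (2) extends the coverage result to all fixed positive block matrices. The results assume boundedly many communities, constant relative contrast, and internal degrees at least $\log^2n$. The optimal cost of counting for a general sparse block matrix is not determined here.

# Appendix

## A PROOF DETAILS

We use Chernoff bounds for Poisson and hypergeometric variables and for sums of independent Bernoulli variables. We also use the following consequence of the matrix Bernstein inequality (Tropp, 2012). If a graph on at most $n$ nodes has independent edges and expected degrees at most $\Delta$, where $\Delta\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{\Delta\log n}$ with probability at least $1-1/n$.

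### A.1 THE UPPER BOUND IN THEOREM 3.1

Fix a community $B_j$. Consider the auxiliary version of Algorithm 1 that chooses only outside $B_j$. After $t$ visits, let $W_t$ be the total weight of the unvisited nodes outside $B_j$, let $Z_t$ be the total weight of $B_j$, and put $R_t=W_t/Z_t$. Set $R_t=0$ once the outside nodes are exhausted. The real algorithm misses $B_j$ in $T$ visits with probability
$$\mathbb E\prod_{t<T}\Big(1-\frac1{1+R_t}\Big). \tag{3}$$

Let $x_i$ be the share of $B_i$ in $W_t$. Edges from the next visited node to unvisited nodes are still unexposed. Since $p_i-p_{out}\ge c_0p$ and $\sum_ix_i^2\ge1/M_0$,
$$\mathbb E[W_{t+1}\mid\text{past}]\le W_t\Big(1-\eta p_{out}-\eta\sum_ix_i^2(p_i-p_{out})\Big)\le W_t(1-\eta p_{out}-4\eta^2p).$$
The auxiliary trajectory is independent of the edges touching $B_j$, so $Z_t$ is independent of $W_t$. The arithmetic–harmonic mean inequality gives
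$$\mathbb E Z_t^{-1}\le\frac1k\,\mathbb E(1-\eta)^{-\mathrm{Bin}(t,p_{out})}\le\frac1k\big(1+(\eta+2\eta^2)p_{out}\big)^t.$$
Hence $\mathbb ER_t\le(n/k)e^{-2\eta^2pt}$.

Take $T$ even and keep the factors with $t\ge T/2$ in (3). By $1-y\le e^{-y}$, $e^{-y}\le1/y$ and Cauchy–Schwarz, (3) is at most
$$\frac4{T^2}\sum_{T/2\le t<T}\mathbb E(1+R_t)\le\frac2T\Big(1+\frac nke^{-\eta^2pT}\Big).$$
Put $x=np/k$ and take $T\ge C'p^{-1}\log(1+x)$ with $C'\ge\eta^{-2}$. Then $T\ge C'\log2$. Using $x\le(1+x)\log(1+x)$, the bound is at most $5/C'$. A union bound over $j$, with $C'$ large, completes the proof. $\square$

### A.2 THE LOWER BOUNDS IN THEOREMS 3.1 AND 4.1

Put each node independently in a set $\Sigma$ with probability $4k/n$, and give it an independent uniform sign $\sigma_v$. In both of the following models, $V\setminus\Sigma$ is a community with internal probability $p$, and $p_{out}=q$.

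- Under $\mathbb P_0$, the set $\Sigma$ is one community with internal probability $p$.
- Under $\mathbb P_1$, its two sign classes are communities with internal probability $2p-q$.

With probability $1-o(1)$, both models belong to the class and $|\Sigma|\le5k$. They differ only on pairs inside $\Sigma$. Under $\mathbb P_1$ such a pair has edge probability $p(1+\theta\sigma_u\sigma_v)$, where $\theta=1-q/p$. It suffices to treat deterministic samplers with budget $T$ that never repeat a visit.

**Entering $\Sigma$.** Work under $\mathbb P_0$. Condition on the lists and labels of the first $t$ visited nodes. The remaining labels are independent. If an unvisited node has $j$ visited neighbors in $\Sigma$, Bayes' rule bounds its odds of belonging to $\Sigma$ by
$$\frac{8k}n(1-p)^{-t}\Big(\frac pq\Big)^j\le\frac{8k}ne^{2pt}\Big(\frac pq\Big)^j. \tag{4}$$
Before the first visit to $\Sigma$, we have $j=0$. Summing (4), the sampler enters $\Sigma$ with probability at most $4k(e^{2pT}-1)/(np)$. If $T\le\alpha p^{-1}\log(1+np/k)$ with $\alpha\le1/2$, this is at most $8\alpha$.

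Until that entry, the observations can be coupled to agree in the two models. Taking $\alpha$ small proves the logarithmic lower bound in both theorems.

That bound is at least $c\min\{1/p,n/k\}$. It remains to rule out counting when
$$T\le\alpha\min\Big\{\frac1p,\Big(1+\frac{nq}{kp}\Big)\frac1{p\sqrt k}\Big\} \tag{5}$$
for a small constant $\alpha$. Put $t_0=\lfloor\sqrt\alpha/(p\sqrt k)\rfloor$.

**Few visits land in $\Sigma$.** Call a node of $\Sigma$ *seen* if it is visited or adjacent to a visited node of $\Sigma$. A visit to $u\in\Sigma$ *collides* if $u$ is adjacent to an already seen, unvisited node. Without collisions, the revealed edges inside $\Sigma$ form a forest, and each unvisited node of $\Sigma$ has at most one visited neighbor in $\Sigma$.

Let $H$ be the seen set after the first $t_0$ visits to $\Sigma$, or after all of them if there are fewer. Given $\Sigma$ with $|\Sigma|\le5k$, we have $\mathbb E_0|H|\le t_0(1+5kp)\le6kpt_0$. A collision among these visits thus has probability at most $6kp^2t_0^2\le6\alpha$.

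By (4) and $pT\le1$, a visit to a node with $j\le1$ lands in $\Sigma$ with conditional probability at most
$$\min\Big\{1,\frac{8e^2kp}{nq}\Big\}\le\frac{C}{1+nq/(kp)}.$$
By (5) and Markov's inequality, more than $t_0$ such visits land in $\Sigma$ with probability at most $C\sqrt\alpha$. If the first $t_0$ visits to $\Sigma$ do not collide, the first $t_0+1$ all have $j\le1$.

Let $\mathcal G$ be the event that $|\Sigma|\le5k$, at most $t_0$ visits land in $\Sigma$, and none collides. We have shown that $\mathbb P_0(\mathcal G^c)\le C\sqrt\alpha+o(1)$.

**The likelihood ratio on $\mathcal G$.** Condition on $\Sigma$ and on all edges not inside it. Let $F$ and $\bar F$ be the revealed edges and non-edges inside $\Sigma$. With $\zeta=p\theta/(1-p)\le2p$, the likelihood ratio is
$$\mathcal L=\mathbb E_\sigma\prod_{uv\in F}(1+\theta\sigma_u\sigma_v)\prod_{uv\in\bar F}(1-\zeta\sigma_u\sigma_v).$$
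For an unseen node, averaging its factors over its sign gives at least $(1-\zeta^2)^{t_0/2}$, by the arithmetic–geometric mean inequality. There are at most $t_0|H|$ other non-edge factors, each at least $1-\zeta$. The product over $F$ is nonnegative and has mean one, because $F$ is a forest. Therefore, on $\mathcal G$,
$$\mathcal L\ge1-\zeta t_0|H|-5kt_0\zeta^2.$$
Since the integer $t_0$ is at most $t_0^2$, the total variation distance between the observations is at most
$$\mathbb E_0(1-\mathcal L)_+\le\mathbb P_0(\mathcal G^c)+32kp^2t_0^2\le C\sqrt\alpha+o(1).$$
For small $\alpha$, no sampler can distinguish $M=2$ from $M=3$ with success probability $0.9$. $\square$

### A.3 PROOF OF THEOREM 3.2

Constants in this subsection may depend on $Q$ and $\gamma$.

**Upper bound.** Choose $\epsilon\in(0,1)$ so that distinct entries of $Q$ differ by more than $6\epsilon$. Put $m_0=\lceil C\log n/\rho\rceil$. With high probability, $n_i=(1+o(1))n\pi_i$ and $m_0=o(n_i)$ for all $i$. Condition on the labels $z(\cdot)$.

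For a set $I$ of size $m_0$, call $w$ *exceptional* if $w\in I$ or
$$\Big|d_I(w)-\rho\sum_{u\in I}Q_{z(u)z(w)}\Big|>\epsilon\rho m_0.$$
Nodes outside $I$ are exceptional independently, each with probability at most $n^{-3}$. By a union bound, with probability at least $1-n^{-m_0}$, every $I$ has at most $2m_0$ exceptional nodes. Assume this.

Call $\{w:d_I(w)\ge a\}$ *clean* if $I$ consists of $m_0$ visited nodes and at most $2m_0$ nodes satisfy $|d_I(w)-a|\le2\epsilon\rho m_0$. The sampler can list all clean sets. They have two properties.

First, every community's mean count is more than $\epsilon\rho m_0$ from $a$, since otherwise nearly all of that community would lie in the excluded window. So a clean set differs from a union of communities by at most $2m_0$ nodes.

Second, suppose $I\subseteq B_i$ and $a$ is midway between consecutive distinct values of $\rho m_0Q_{i\cdot}$. Then the resulting set is clean. Thus, once $B_i$ has $m_0$ visited nodes, clean sets separate any communities $j,j'$ with $Q_{ij}\ne Q_{ij'}$.

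In each round, choose a maximal family of clean sets whose pairwise symmetric differences exceed $4m_0$. It has exactly one representative of each union that occurs, hence at most $2^M$ members. Form the partition of $V$ that it generates, and keep the cells larger than $2^{M+1}m_0$. Up to $2^{M+1}m_0$ nodes, these cells partition the communities. Visit $C'T_Q\log n$ distinct uniform nodes of each kept cell, or the entire cell if it is smaller. Run $M+1$ rounds.

Let $i_1,\dots,i_m$ attain (2). Suppose that each community in $R_{\ell-1}$ has $m_0$ visited nodes before round $\ell$. Then $B_{i_\ell}$ has share at least $1/(2r_{R_{\ell-1}}(i_\ell))\ge1/(2\rho T_Q)$ in its cell. For large $C'$, it receives $m_0$ visits with high probability. By induction this holds for all $\ell\le m$. In round $m+1$, every community has share at least $1/(2T_Q)$ in its cell, so all are visited with high probability.

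**Lower bound.** Start from $R=\emptyset$ and add labels $i\notin R$ as long as one satisfies $r_R(i)/\rho<T_Q$. At the end, $r_R(i)\ge\rho T_Q$ for all $i\notin R$. By minimality in (2), some $j$ has $r_R(j)\ge T_Q$.

Reveal the label of each visited node, and call the visit *foreign* if that label is outside $R$. Put $t_0=\lfloor n^{-\gamma/2}/\rho\rfloor$ and $b=\lceil4/\gamma\rceil$. Stop when either of the following occurs:

1. There have been more than $t_0$ foreign visits.
2. Some unvisited node has more than $b$ neighbors among the first $t_0$ foreign visits.

The second event has probability at most $n(t_0\rho)^{b+1}\le1/n$.

Before stopping, compare two labels for an unvisited node whose columns of $Q$ agree on $R$. Only foreign visits affect their likelihood ratio, which is at most $(\min Q)^{-b}(1-\rho)^{-t_0}\le C$. Hence the next visited node has any given label $i$ with conditional probability at most $C/r_R(i)$.

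The expected number of foreign visits up to stopping is therefore at most $Cn^{-\gamma}/\rho$. Stopping by the first rule has probability $O(n^{-\gamma/2})$. A visit to $B_j$ up to stopping has probability $O(n^{-\gamma})$. So $B_j$ is missed with probability tending to one. $\square$

### A.4 PROOF OF LEMMA 4.2

Write $\bar d_W(u)=\sum_{w\in W}P_{uw}$. There are at most $2^{M_0}$ unions $W$ of communities. With probability $1-o(1)$, for all nonempty such $W$ and all distinct nodes $u,v$,
$$|d_W(u)-\bar d_W(u)|\le C\big(\sqrt{\bar d_W(u)\log n}+\log n\big), \tag{6}$$
$$|\delta(u)\cap\delta(v)\cap W|\le2\sum_{w\in W}P_{uw}P_{vw}+C\log n, \tag{7}$$
$$\|A_W-P_W\|\le C\sqrt{\max_{u\in W}\bar d_W(u)\,\log n}. \tag{8}$$

The numbers $\bar d_W(u)$ with $u\in W$ take at most $M_02^{M_0}$ values, all at least $kp$. For a small constant $\epsilon$, with probability at least $0.99$ over $\omega$, none lies in any interval $[(1-2\epsilon)\tau_j,(1+2\epsilon)\tau_j]$. Let $\mathcal E$ be the intersection of this event with (6)–(8). On $\mathcal E$, for $u\in W$ and every $j$,
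$$|d_W(u)-\tau_j|\ge\epsilon\tau_j,\quad\text{and }d_W(u),\ \bar d_W(u)\text{ lie on the same side of }\tau_j. \tag{9}$$

By induction, all pools and layers are unions of communities. Nodes of $V_\ell$ survived the preceding stage, or else $D_\ell=\tau_0>n$. So their actual and expected degrees into $V_\ell$ are at most $D_\ell$.

Drop the index $\ell$. For $B_i$ in the pool, the expected pool degree is $p_{out}N+(p_i-p_{out})n_i\ge p_in_i$. Hence $D\ge kp$. The largest community in the pool has at least $N/M_0$ nodes, which gives
$$pN\le M_0D,\qquad p_{out}N\le\frac D{1+4\eta}\le(1-2\eta)D.$$
This proves part 1. A community in $U$ has expected pool degree at least $(1-\eta)D$. Consequently,
$$\eta D\le(p_i-p_{out})n_i\le p_in_i\le D,\qquad n_i\ge s\qquad(B_i\subseteq U). \tag{10}$$

The matrix $\bar K=P_U/D$ vanishes on the orthogonal complement of the community indicators. On their span, all its eigenvalues are at least $\eta$, by (10) and because the constant matrix is positive semidefinite. By (8) and (1), $\|K-\bar K\|\le C(kp)^{-1/4}\le\xi$. The row sums of $K$ are at most one, so $\|K\|\le1$. Weyl's inequality proves part 2. $\square$

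### A.5 PROOF OF LEMMA 4.3

Fix $G$ and $\omega$ in $\mathcal E$, and a layer containing $m$ communities.

**Traces determine $m$.** The choice of $h$ gives $\xi^h\le1/n$. For large $C_1$, a Chernoff bound gives $f(y)\ge1-1/(8M_0)$ on $[\eta^2/4,1]$. For $0\le y\le\xi^2$,
$$f(y)\le2^J\xi^{4h}=(2^{C_1}\xi^2)^h\xi^{2h}\le n^{-2}.$$
Applying $f$ to the eigenvalues of $K^2$, and expanding $f$ in monomials, we get
$$\Big|\sum_ja_j\operatorname{tr}K^{2j}-m\Big|\le\frac14,\qquad\sum_j|a_j|\le3^J. \tag{11}$$
Also $\operatorname{tr}K^{2j}\le M_0+1$ for $j\ge h$.

**Entry bounds.** By (10), $\bar K$ has entries at most $1/s$. Its row sums are at most one, so its columns have Euclidean norm at most $s^{-1/2}$. Since $\|K^{i-1}e_u\|_1\le1$,
$$\|K^ie_u\|_2\le s^{-1/2}+\xi\|K^{i-1}e_u\|_2.$$
Thus $\|K^ie_u\|_2\le3s^{-1/2}$ for $i\ge h$. Cauchy–Schwarz and (7) give
$$K^i(u,v)\le\frac9s\ \ (i\ge2h),\qquad K^2(u,v)\le\frac2s+\frac{C\log n}{D^2}\ \ (u\ne v),\qquad K^2(u,u)\le\frac1D. \tag{12}$$

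**One branching walk.** Fix $j$ and put $g=j-1\ge2h$. For a walk from $u$, let $\chi_i$ be the count vector of generation $i$, and put $\mu=K^ge_u$. Given $\chi_{i-1}$, the coordinates of $\chi_i$ are independent Poisson variables with mean vector $K\chi_{i-1}$. For any vector $\varphi$, the sequence $\langle K^{g-i}\varphi,\chi_i\rangle$ is a martingale. Hence
$$\operatorname{Var}\langle\varphi,\chi_g\rangle=\sum_{i=1}^g\big\langle(K^{g-i}\varphi)^2,K^ie_u\big\rangle\le g\langle\varphi^2,\mu\rangle,$$
where squares are taken coordinatewise and the last step is Jensen's inequality. It follows that
$$\mathbb EX=\mu,\qquad\mathbb EXX^\top\preceq\mu\mu^\top+\frac gt\operatorname{diag}\mu .$$

**One seed.** Let $Z_u=X^\top K^2X'$. Its mean is $K^{2j}(u,u)$. By independence of $X$ and $X'$,
$$\mathbb EZ_u^2\le K^{2j}(u,u)^2+\frac{2g}t\sum_v\mu(v)(K^2\mu)(v)^2+\frac{g^2}{t^2}\sum_{v,v'}\mu(v)\mu(v')K^2(v,v')^2 .$$
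Sum over $u\in U$. By (12), the first two terms contribute at most $(1+2g)(9/s)\operatorname{tr}K^{2j}$. The double sum contributes
$$\frac{g^2}{t^2}\sum_{v,v'}K^{2g}(v,v')K^2(v,v')^2\le\frac{g^2}{t^2}\Big[\Big(\frac2s+\frac{C\log n}{D^2}\Big)\operatorname{tr}K^{2j}+\frac{\operatorname{tr}K^{2g}}{D^2}\Big].$$
Since $t^2D^2\ge s\log n$, we obtain $\sum_u\mathbb EZ_u^2\le CJ^2/s$.

**All seeds.** The variable $\sum_{w\in U}Y(w)$ equals $s/L$ times the sum of $Z_u$ over the Poisson seeds. Its mean is $\operatorname{tr}K^{2j}$, and its variance is $(s/L)\sum_u\mathbb EZ_u^2\le CJ^2/L$. Drawing tokens preserves the mean and adds variance at most $(M_0+1)/L$.

By (11), the standard deviation of $\sum_ja_j\widehat T_j$ is at most $C3^JJ/\sqrt L$. For large $C_2$, Chebyshev's inequality puts this sum strictly within $1/4$ of its mean with probability at least $1-1/(100M_0)$. Rounding then returns $m$. A union bound over layers finishes the proof. $\square$

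### A.6 PROOFS OF LEMMA 4.4 AND THEOREM 4.1

*Proof of Lemma 4.4.* We count repeated visits as well. Each particle has at most one retained child in expectation, so Step 2 retains at most $C^htN/s$ particles per layer in expectation.

**Column mode.** Membership tests need no further visits. Peeling costs $C\log n/p$, since there are at most $M_0$ pools. By $s\ge\eta D$, $s\ge\log^2n$ and $pN\le M_0D$,
$$\frac{tN}s\le\frac Ns+\frac{N\sqrt{\log n}}{D\sqrt s}\le\frac Cp .$$

**Row mode.** Put $b_\ell=1+nq/D_\ell$. Since $qN_m\le M_0D_m$,
$$N_mb_m\le Cn. \tag{13}$$
For $m\le\ell$ and $u\in V_\ell$, applying (6) to $V_m\setminus V_\ell$ gives $d_{V_m}(u)\le2D_\ell+2qN_m$. Together with $b_m\le b_\ell$ and (13), this gives
$$\frac{d_{V_m}(u)\,b_m}{D_\ell}\le Cb_\ell. \tag{14}$$

Let $\kappa_\ell$ be the largest expected cost of a test made with pool $V_\ell$. Its threshold is at least $(1-\eta)D_\ell$, and only tokens in $V_m$ take test $m$. Therefore
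$$\kappa_\ell\le1+\max_{u\in V_\ell}\frac{2\lambda}{D_\ell}\sum_{m<\ell}d_{V_m}(u)\,\kappa_m.$$
By (14) and induction, $\kappa_\ell\le(C\log n)^\ell b_\ell$.

Write $\Lambda$ for a factor of the form $(\log n)^C$. Let $\kappa(w)\le\sum_{m\le\ell}\mathbf 1\{w\in V_m\}\kappa_m$ be the expected cost of deciding whether $w\in U_\ell$. Then (13) and (14) imply
$$\sum_{w\in V}\kappa(w)\le\Lambda n,\qquad\frac1{D_\ell}\sum_{w\in\delta(u)}\kappa(w)\le\Lambda b_\ell\quad(u\in U_\ell). \tag{15}$$

We now add up the four sources of cost, dropping the index $\ell$.

- There are $O(\log n)$ stages, so by (13) the probes cost at most $\Lambda n/k$.
- Testing the seeds costs at most $C^h\Lambda n/s$.
- Visiting the particles and testing their children costs at most $C^h\Lambda\,b\,tN/s$.
- For the tokens, (6) gives $d_U(w)\le2D$ for every $w\in V$. Then (12) gives
$$\mathbb EY(w)=\frac1{D^2}\sum_{v,v'\in\delta(w)\cap U}K^{2g}(v,v')\le\frac{18\,d_U(w)}{sD}.$$
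By (15), testing the tokens costs at most $C^h\Lambda\,bN/s$.

Finally, by (13), $s\ge k$, $D\ge kp$ and $pN\le M_0D$,
$$\frac{b\,tN}s\le\frac{bN}s+\frac{bN\sqrt{\log n}}{D\sqrt s}\le\frac{Cn}k+\Big(1+\frac{nq}{kp}\Big)\frac{C\sqrt{\log n}}{p\sqrt k}.\qquad\square$$

*Proof of Theorem 4.1.* The lower bound was proved in Section A.2. For the upper bound, use the mode with the smaller bound in Lemma 4.4, and halt if the number of visits exceeds $100$ times that bound. This budget is at most $n^2$.

Work on $\mathcal E$, and couple the run with one in which all layers and test answers are correct. In row mode, the probes meet every community with probability $1-o(1)$. Given correct inner tests, (9) and a Chernoff bound show that each test errs with probability at most $n^{-10}$.

In column mode, every threshold $\tau$ used with pool $V_\ell$ satisfies $\tau/N_\ell\ge p/(2M_0)$. Hence (9) gives the same error bound for each comparison. In either mode, a union bound shows that the two runs agree with probability $1-o(1)$.

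In the correct run, the budget is exceeded with probability at most $0.01$, by Markov's inequality. The answer is wrong with probability at most $0.01$, by Lemma 4.3. Including the failure probability of $\mathcal E$, the sampler outputs $M$ with probability at least $0.97-o(1)$.

Finally, (1) gives $h=O(\log n/\log\log n)$, so $C^h=n^{o(1)}$. If $kp$ is at least a fixed positive power of $n$, then $h=O(1)$. This proves the remaining assertions. $\square$
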